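# When Does the Inertial Primal Dual Fixed Point Method Admit FISTA's Momentum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial primal dual fixed point method (iPDFP) of Zhu and Zhang minimizes $f+g\circ B$, where $f,g$ are convex and $\nabla f$ is $1/\beta$-Lipschitz. Its convergence is known for inertial parameters below $1/3$. We ask when it can be run with FISTA's momentum, with fixed step sizes $\gamma\le\beta$ and $\lambda\le 1/\|B\|^2$ and no correction term. The answer depends on the matrix $M=I-\lambda BB^T$ in its dual inertial step. The method converges on all problems with quadratic $f$ and a saddle point if and only if $\|M\|\le 1/5$. In that case the objective error is $O(1/k^2)$ at a point obtained from the iterate by one linear solve. For non-quadratic $f$, convergence and the rate hold when $\gamma\le\beta(1-5\|M\|)/(1-\|M\|)$. When $f$ is quadratic and $\mu$-strongly convex, every $B$ is allowed: the iterates converge and the dual error is $O(1/k^2)$ if $\gamma\mu\ge1/2$ or $\lambda\|B\|^2\le(\gamma\mu)^3/2$. Over the class of all $B$, the first bound is sharp and the second is sharp up to a factor $2+o(1)$ as $\gamma\mu\to0$.

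## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+g(Bx),\tag{1.1}$$

where $f$ is convex with $\frac1\beta$-Lipschitz gradient, $g:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semi-continuous, and $B\ne0$ is a matrix. In sparse recovery and in TV-$L_2$ reconstruction, $f$ is a least-squares term, $g$ is a norm and $B$ is a difference operator.

The primal dual fixed point method (PDFP) [6], also known from [8, 14], solves (1.1) using only $\nabla f$, $B$, $B^T$ and the proximity operator of $g^*$. Zhu and Zhang [18] proposed an inertial version, iPDFP, whose extrapolation step is

$$z_k=x_k+\theta_k(x_k-x_{k-1}),\qquad v_k=p_k+\theta_kM(p_k-p_{k-1}),\qquad M=I-\lambda BB^T.\tag{1.2}$$

They proved convergence under a condition that forces $\theta_k<1/3$, as in the general theory of inertial splitting [1, 13]. They also pointed out that for $B=I$ and $\lambda=1$ their scheme contains FISTA [2], in which $\theta_k\to1$. In that special case $M=0$. This suggests a question:

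*How large can $M$ be before iPDFP stops working with FISTA's momentum?*

One might expect that no $M\ne0$ is allowed. Plain momentum amplifies the rotation in primal dual dynamics [7], and accelerated methods are therefore built by changing the iteration. Valkonen [15] adds a corrector for the skew-symmetric part. Zhu [17] rescales the steps of PDFP by the momentum parameter and obtains $O(1/k^2)$ for the part of the gap that depends on $f$. Condat, Sadiev and Richtárik [7] prove that a scheme of the same form is $O(1/k^2)$ for every surjective $B$. These results do not apply to (1.2). We know of no earlier convergence theorem for iPDFP with FISTA's momentum and general $g$, apart from the cases in which it reduces to FISTA itself.

We prove the following for the unmodified method, with $\gamma\le\beta$ and $\lambda\le1/\|B\|^2$, assuming that a saddle point exists.

- **The threshold is $1/5$.** If $f$ is quadratic and $\|M\|\le1/5$, the iterates converge. The objective error is $O(1/k^2)$ after one final linear solve, with an absolute constant. The same holds for every smooth convex $f$ if $\gamma\le\beta(1-5\|M\|)/(1-\|M\|)$ (Theorem 3.1). If $\|M\|>1/5$, then for every $\gamma$ there is a quadratic problem on which the iterates grow exponentially (Theorem 4.1).
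- **Strong convexity removes the restriction on $B$.** Let $f$ be quadratic and $\mu$-strongly convex. The iterates converge and the dual error is $O(1/k^2)$ for every admissible $\lambda$ if $\gamma\mu\ge1/2$, and for every $\mu>0$ if $\lambda\|B\|^2\le(\gamma\mu)^3/2$ (Theorem 3.2). Neither the bound $\gamma\mu\ge 1/2$ nor the exponent $3$ can be improved for general $B$ (Theorem 4.1).

The proofs use weighted forms of the multipliers of Zames and Falb [16], which were brought into optimization in [12], together with the truncation argument of passivity theory. Comparing $f$ at consecutive extrapolated points is an idea from the analysis of the optimized gradient method [11]. For convergence of the iterates we adapt the recent arguments for Nesterov's method in [4, 10].

Section 2 states the algorithm and reformulates it. Section 3 proves the two convergence theorems, and Section 4 gives the divergent examples. The technical lemmas are proved in the Appendix.

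## 2 Algorithm

Throughout, $\rho_{\min}$ and $\rho_{\max}=\|B\|^2$ are the extreme eigenvalues of $BB^T$, and

$$0<\gamma\le\beta,\qquad 0<\lambda\le1/\rho_{\max}.$$

Thus $M\succeq0$ and $\|M\|=1-\lambda\rho_{\min}$. We assume that there is a saddle point $(x^*,p^*)$, that is, $\nabla f(x^*)+B^Tp^*=0$ and $Bx^*\in\partial g^*(p^*)$. For $P\succeq0$ we write $\langle a,b\rangle_P=\langle a,Pb\rangle$ and $\|a\|_P^2=\langle a,a\rangle_P$.

FISTA's parameters are $t_0=0$, $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$, $\theta_0=0$, and $\theta_k=(t_k-1)/t_{k+1}$ for $k\ge1$.

---

**Algorithm 1: iPDFP with FISTA's momentum**

Step 1: choose $x_0,p_0$ and put $x_{-1}=x_0$, $p_{-1}=p_0$.

Step 2: for $k=0,1,\dots$, compute $z_k,v_k$ by (1.2), and then

$$\begin{aligned}
y_{k+1}&=z_k-\gamma\nabla f(z_k)-\gamma B^Tp_k,\\
p_{k+1}&=\mathrm{Prox}_{\frac\lambda\gamma g^*}\big(\tfrac\lambda\gamma By_{k+1}+v_k\big),\\
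x_{k+1}&=z_k-\gamma\nabla f(z_k)-\gamma B^Tp_{k+1}.
\end{aligned}$$

---

**Definition 2.1.** *Let $T_k=t_k^2$ and $W_k=T_k-\frac14(2t_k-1)$. For a sequence $(a_k)$ with $a_{-1}=a_0$, put*

$$\Delta a_k=a_k-a_{k-1},\qquad La_k=\Delta a_k-\theta_{k-1}\Delta a_{k-1},\qquad \hat a_k=t_ka_k-(t_k-1)a_{k-1}.$$

We have $T_k-T_{k-1}=t_k$ and $(k+1)/2\le t_k\le k$ for $k\ge1$. The increments $t_k-t_{k-1}$ are decreasing and equal $\frac12+O(1/k)$. Moreover $\hat a_0=a_0$ and

$$t_k\hat a_k=T_ka_k-T_{k-1}a_{k-1},\qquad \hat a_k-\hat a_{k-1}=t_kLa_k.\tag{2.1}$$

The following identities hold for any semi-inner product:

$$2t_k\langle La_k,\hat a_k\rangle=\|\hat a_k\|^2-\|\hat a_{k-1}\|^2+T_k\|La_k\|^2,\tag{2.2}$$

$$\begin{aligned}2\langle a_k,T_ka_k-T_{k-j}a_{k-j}\rangle={}&T_k\|a_k\|^2-T_{k-j}\|a_{k-j}\|^2\\&+T_{k-j}\|a_k-a_{k-j}\|^2+(T_k-T_{k-j})\|a_k\|^2.\end{aligned}\tag{2.3}$$

Since $y_k=x_k+\gamma B^T\Delta p_k$, the proximal step is equivalent to

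$$s_k:=Bx_k-\tfrac\gamma\lambda MLp_k\in\partial g^*(p_k),\qquad k\ge1.\tag{2.4}$$

**Normalization.** In the proofs we replace $x,p,s,B$ by $x-x^*$, $\frac{\gamma}{\sqrt\lambda}(p-p^*)$, $\sqrt\lambda(s-Bx^*)$, $\sqrt\lambda B$. We subtract from $f$ and $g$ their affine minorants at $x^*$ and $Bx^*$ with slopes $\nabla f(x^*)$ and $p^*$, and multiply both functions by $\gamma$. The matrix $M$ is unchanged and now equals $I-BB^T$. The objective becomes $\gamma(F-\min F)$. The functions $f,g,g^*$ are nonnegative and vanish at $0$, and $\nabla f$ is $\ell$-Lipschitz with $\ell=\gamma/\beta\le1$. With $q_k=B^Tp_k$, Algorithm 1 reads

$$Lx_k=-\nabla f(z_{k-1})-q_k,\qquad s_k=Bx_k-MLp_k\in\partial g^*(p_k),\qquad k\ge1.\tag{2.5}$$

If $f$ is quadratic, we write $\nabla f(x)=Hx$ and $K=I-H$, so that $0\preceq H\preceq I$. As $Lx_k=x_k-z_{k-1}$, the first equation becomes

$$-q_k=Hx_k+KLx_k.\tag{2.6}$$

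**Remark 2.1.** Algorithm 1 contains FISTA in two ways. If $M=0$, it is FISTA for (1.1). If $K=0$, it is FISTA for the dual problem [3]. The next two theorems measure how far one can move from each case.

## 3 Convergence analysis

### 3.1 Convex data terms

If $\|M\|<1$, then $B$ is surjective, and we define

$$\bar x_k=x_k+B^T(BB^T)^{-1}(s_k-Bx_k).$$

This point satisfies $B\bar x_k=s_k\in\operatorname{dom}g$. It plays no part in the iteration and only has to be computed for the final output.

**Theorem 3.1.** *Suppose that $\|M\|\le1/5$ and that one of the following holds:*

- *(a) $f$ is quadratic;*
- *(b) $\gamma\le\dfrac{1-5\|M\|}{1-\|M\|}\,\beta$.*

*Then $(x_k,p_k)$ converges to a saddle point. For all $k\ge1$,*

$$F(\bar x_k)-\min F\le\frac{CR^2}{\gamma k^2},\qquad\|x_k-\bar x_k\|\le\frac{CR}{k},$$

*where $R^2=\|x_0-x^*\|^2+\frac{\gamma^2}{\lambda}\|p_0-p^*\|_M^2$ and $C$ is an absolute constant.*

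We need three lemmas. The first bounds the term by which the energy estimate for iPDFP differs from that for FISTA.

**Lemma 3.1.** *If $p_k=0$ for $k>N\ge1$, then*

$$2\sum_{k\ge1}T_k\langle\Delta p_{k+1},Lp_k\rangle_M+(t_{N+1}-1)^2\|p_N\|_M^2\le\sum_{k=1}^{N+1}W_k\|p_{k+1}-p_{k-1}\|_M^2.$$

The second shows that Nesterov's method, driven by an arbitrary input, dissipates a quantity of the same form. Let $D(y,z)=f(y)-f(z)-\langle\nabla f(z),y-z\rangle$. In case (a) put

$$\omega=1,\qquad\mathcal E_n=2T_nf(x_n)+\|\hat x_n\|_K^2.$$

In case (b) put

$$\omega=1-\ell,\qquad\mathcal E_n=2T_nf(x_n)+\|\hat x_n\|^2+2\sum_{k=1}^nt_kD(0,z_{k-1}).$$

**Lemma 3.2.** *Let $(q_k)_{k\ge1}$ be any sequence, and let $(x_k)$ solve the first equation of (2.5) with $x_{-1}=x_0$. Then, for $n\ge1$,*

$$2\sum_{k=1}^nt_k\langle q_k,\hat x_k\rangle+\mathcal E_n+\frac\omega4\sum_{k=3}^{n-2}W_k\|q_{k+1}-q_{k-1}\|^2\le\|x_0\|^2.$$

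**Lemma 3.3.** *If $(\hat a_k)$ is bounded, so is $(a_k)$. Suppose also that for each cluster point $a'$ of $(a_k)$ there is a summable sequence $\varepsilon_k\ge0$ with $t_k\langle La_k,a'\rangle\ge-\varepsilon_k$. Then $(a_k)$ converges.*

*Proof of Theorem 3.1.* We use the normalization of Section 2, and $C$ denotes absolute constants. In both cases the hypothesis gives $\|M\|/(1-\|M\|)\le\omega/4$. Since $BB^T\succeq(1-\|M\|)I$, it follows that

$$\|p\|_M^2\le\tfrac\omega4\|B^Tp\|^2\quad\text{for all }p.\tag{3.1}$$

We also need a crude bound on the first iterates. Write $u_k=(x_k,p_k)$ and $\|u_k\|_{\mathcal H}^2=\|x_k\|^2+\|p_k\|_M^2$. From $\langle s_k,p_k\rangle\ge0$ and (2.5),

$$\|u_k\|_{\mathcal H}^2\le\langle x_k,z_{k-1}-\nabla f(z_{k-1})\rangle+\langle p_k,p_{k-1}+\theta_{k-1}\Delta p_{k-1}\rangle_M.$$

Since $\|z-\nabla f(z)\|\le\|z\|$, this gives $\|u_k\|_{\mathcal H}\le\|u_{k-1}+\theta_{k-1}\Delta u_{k-1}\|_{\mathcal H}$. Hence $\|u_k\|_{\mathcal H}\le3^kR$.

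**STEP I: the dual variable.** We have $p_k\in\partial g(s_k)$ and $\langle p_k,s_k\rangle=g(s_k)+g^*(p_k)$. Therefore

$$\langle p_k,T_ks_k-T_{k-1}s_{k-1}\rangle\ge T_kg(s_k)-T_{k-1}g(s_{k-1})+t_kg^*(p_k),$$

where the terms with $T_0=0$ are absent for $k=1$.

Fix $N\ge1$. Let $p'_k=p_k$ for $k\le N$ and $p'_k=0$ for $k>N$. Summation by parts gives

$$-\sum_{k=1}^N\langle p_k,T_kLp_k-T_{k-1}Lp_{k-1}\rangle_M=\sum_{k\ge1}T_k\langle\Delta p'_{k+1},Lp'_k\rangle_M.$$

Put $\mathcal G_N=2T_Ng(s_N)+2\sum_{k=1}^Nt_kg^*(p_k)\ge0$. Sum the convexity inequalities, substitute $s_k=Bx_k-MLp_k$, and use (2.1) and Lemma 3.1. We obtain

$$\mathcal G_N+(t_{N+1}-1)^2\|p_N\|_M^2\le2\sum_{k=1}^Nt_k\langle q_k,\hat x_k\rangle+\sum_{k=1}^{N+1}W_k\|p'_{k+1}-p'_{k-1}\|_M^2.\tag{3.2}$$

In the last sum, the terms $k=1,2$ are at most $CR^2$ by the crude bound. To the other terms we apply (3.1).

Now use Lemma 3.2 with the input $B^Tp'_k$ and $n=N+3$. The corresponding primal sequence agrees with $(x_k)$ up to index $N$, and the input vanishes afterwards. Hence the right side of (3.2) is at most $CR^2$. Since $t_{N+1}-1\ge N/2$,

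$$\|p_N\|_M\le CR/N\qquad\text{for all }N\ge1.\tag{3.3}$$

**STEP II: the rate.** Return to (3.2). By (3.3), the at most five terms of the last sum with $k\le2$ or $k\ge N-1$ total at most $CR^2$. The remaining terms involve only the true iterates. Thus (3.1) and Lemma 3.2 with $n=N$ give

$$\mathcal G_N+\mathcal E_N\le CR^2.\tag{3.4}$$

In particular $f(x_N)+g(s_N)\le CR^2/N^2$. By (3.3) and $BB^T\succeq\frac45I$,

$$\|\bar x_N-x_N\|\le\sqrt{5/4}\,\|Lp_N\|_M\le CR/N.$$

The descent inequality and $\|\nabla f\|^2\le2f$ yield $f(\bar x_N)\le2f(x_N)+\|\bar x_N-x_N\|^2$. As $B\bar x_N=s_N$, both estimates of the theorem follow.

**STEP III: the iterates.** By (3.4), $(\hat x_k)$ is bounded. In case (a) this also uses $\|\hat x_k\|_H\le t_k\|x_k\|_H+(t_k-1)\|x_{k-1}\|_H\le CR$. Hence $Lx_k\to0$ by (2.1). Also $\nabla f(x_k)\to0$, so (2.5) gives $q_k\to0$, and therefore $p_k\to0$.

Let $x'$ be a cluster point of $(x_k)$. By Step II and lower semi-continuity, $f(x')=g(Bx')=0$, so $(x',0)$ is a saddle point. The Fenchel–Young inequality gives $\langle q_k,x'\rangle\le g^*(p_k)$. Furthermore, $\langle\nabla f(z_{k-1}),x'\rangle$ is zero in case (a), because $Hx'=0$. In case (b) it is at most $D(0,z_{k-1})$, by convexity.

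By (2.5) and (3.4), the negative parts of $t_k\langle Lx_k,x'\rangle$ are therefore summable. Lemma 3.3 shows that $(x_k)$ converges. $\square$

### 3.2 Strongly convex quadratic data terms

Here $B$ need not be surjective. Let $\Phi(p)=f^*(-B^Tp)+g^*(p)$ be the dual objective.

**Theorem 3.2.** *Let $f$ be quadratic and $\mu$-strongly convex, with $\mu>0$. Suppose that*

- *(a) $\gamma\mu\ge\frac12$, or*
- *(b) $\lambda\rho_{\max}\le\frac12(\gamma\mu)^3$.*

*Then $(x_k,p_k)$ converges to a saddle point, $\|x_k-x^*\|=O(1/k)$, and $\Phi(p_k)-\min\Phi=O(1/k^2)$. The implied constants may depend on the problem, the step sizes and the starting point.*

The proof reduces to the following scalar estimate.

**Lemma 3.4.** *Let $(x_k)$ be a real sequence, $0<h\le1$, and $r_k=hx_k+(1-h)Lx_k$. Suppose that either*

- *(a) $h\ge\frac12$, $\sigma=0$ and $j=2$, or*
- *(b) $\sigma\ge2h^{-3}-1$ and $j=1$.*

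*Then there are $c>0$ and $C$, independent of $N$, such that*

$$J_N:=\sum_{k=3}^N(x_k+\sigma Lr_k)(T_kr_k-T_{k-j}r_{k-j})\ge cT_Nx_N^2-C.$$

*Proof of Theorem 3.2.* After normalization, the eigenvalues of $H$ lie in $[\gamma\mu,1]$. Take $(\sigma,j)=(0,2)$ in case (a), and $(\sigma,j)=(2(\gamma\mu)^{-3}-1,\,1)$ in case (b). In both cases

$$M':=M-\sigma BB^T=I-(1+\sigma)BB^T\succeq0.$$

Put $r_k=-q_k$, which equals $Hx_k+KLx_k$ for $k\ge1$ by (2.6). Then

$$s_k=B(x_k+\sigma Lr_k)-M'Lp_k,\qquad k\ge3.\tag{3.5}$$

**STEP I: the energy estimate.** Since $s_k\in\partial g^*(p_k)$, for $k\ge3$ we have

$$\langle s_k,T_kp_k-T_{k-j}p_{k-j}\rangle\ge T_kg^*(p_k)-T_{k-j}g^*(p_{k-j})+t_kg(s_k).\tag{3.6}$$

Let $\tau_k=0$ if $j=1$, and $\tau_k=t_{k-1}/t_k=\sqrt{1-1/t_k}$ if $j=2$. This sequence is nondecreasing and lies in $[0,1]$. With $a_k=\|\hat p_k\|_{M'}^2$, (2.1) gives

$$\langle Lp_k,T_kp_k-T_{k-j}p_{k-j}\rangle_{M'}=\langle\hat p_k-\hat p_{k-1},\hat p_k+\tau_k\hat p_{k-1}\rangle_{M'}\ge\frac{1+\tau_k}2(a_k-a_{k-1}).$$

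Sum (3.6) over $3\le k\le N$, insert (3.5), and apply Lemma 3.4 along each eigenvector of $H$. The result is

$$T_Ng^*(p_N)+\sum_{k=3}^Nt_kg(s_k)+cT_N\|x_N\|^2+\frac{a_N}2\le C+\frac12\sum_{k=3}^{N-1}(\tau_{k+1}-\tau_k)a_k.$$

The discrete Gronwall inequality shows that $(a_N)$ is bounded, and hence so is the whole left side. Thus $x_k=O(1/k)$, and $q_k=O(1/k)$ by (2.6). The normalized dual error is $\frac12\|q_k\|_{H^{-1}}^2+g^*(p_k)$, which is therefore $O(1/k^2)$.

**STEP II: the dual iterates.** The sequence $\|\hat p_k\|^2=a_k+(1+\sigma)\|\hat q_k\|^2$ is bounded. Every cluster point $p'$ of $(p_k)$ satisfies $B^Tp'=0$ and $g^*(p')=0$, so $(0,p')$ is a saddle point. Since $Mp'=p'$, (2.5) and the Fenchel–Young inequality give

$$t_k\langle Lp_k,p'\rangle=-t_k\langle s_k,p'\rangle\ge-t_kg(s_k).$$

The right side is summable by Step I, and Lemma 3.3 applies. $\square$

## 4 Divergent examples

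The examples work for a prescribed matrix $B$ and prescribed step sizes.

**Theorem 4.1.** *Let $0<\mu\le1/\beta$, $f(x)=\frac\mu2\|x\|^2$ and $h=\gamma\mu$. Assume one of the following:*

- *(i) $\|M\|>1/5$ and $\mu$ is sufficiently small;*
- *(ii) $h<1/2$, $\lambda\rho_{\min}\le1/3$ and $\lambda\rho_{\max}\ge1/2$;*
- *(iii) $h\le1/3$ and $\lambda\rho_{\min}\le h^3/(1-h)\le\lambda\rho_{\max}$.*

*Then there are a convex quadratic $g$ and a starting point for which $\|(x_k,p_k)\|$ grows exponentially.*

A spectral computation alone does not suffice, because $\theta_k$ varies and the method starts with zero velocity. The next lemma deals with both points.

**Lemma 4.1.** *Let $\nu$ be a non-real complex number with $|\nu|^2+2\operatorname{Re}\nu<2|\nu|$. Then the solution of*

$$(1+\nu)a_{k+1}=a_k+\theta_k\Delta a_k,\qquad a_{-1}=a_0=1,$$

*grows exponentially in modulus.*

*Proof of Theorem 4.1.* Scale so that $\gamma=\lambda=1$, and put $\kappa=1-h$. For a unit vector $w\in\mathbb R^m$ let $b=\|B^Tw\|$. The number $b^2$ can take any value in $[\rho_{\min},\rho_{\max}]$, and we will choose it in $(0,1)$. For $\alpha>0$ let

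$$g(y)=\frac{\langle w,y\rangle^2}{2\alpha(1-b^2)}.$$

Then $g^*$ is finite only on $\mathbb Rw$. Hence the plane of points $(x,p)=(\xi B^Tw/b,\ \pi w)$ is invariant, and on it (2.5) becomes

$$h\xi_k+\kappa L\xi_k=-b\pi_k,\qquad(1-b^2)(\alpha\pi_k+L\pi_k)=b\xi_k.\tag{4.1}$$

The sequence in Lemma 4.1 satisfies $La_k=-\nu a_k$. So (4.1) has a complex solution $a_k\cdot\big(1,(\kappa\nu-h)/b\big)$ whenever

$$\nu^2-S\nu+P=0,\qquad S=\frac h\kappa+\alpha,\qquad P=\frac{h\alpha}\kappa+\frac{b^2}{\kappa(1-b^2)}.$$

Suppose that

$$P+S<2\sqrt P.\tag{4.2}$$

Then $S^2<4P$, so $\nu$ is non-real, with $|\nu|^2=P$ and $2\operatorname{Re}\nu=S$. Lemma 4.1 applies. The real and imaginary parts of the vector $(1,(\kappa\nu-h)/b)$ are linearly independent. Hence the real part of the complex solution is a trajectory of Algorithm 1 whose norm is at least a constant multiple of $|a_k|$. It remains to arrange (4.2).

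(i) Here $\rho_{\min}<4/5$, so we can take $0<b^2<4/5$. As $h,\alpha\to0$, we get $S\to0$ and $P\to b^2/(1-b^2)\in(0,4)$. Thus (4.2) holds for small $h$ and $\alpha$.

(ii) Take $b^2=\kappa/(1+\kappa)\in(\frac13,\frac12)$. As $\alpha\to0$, we get $P\to1$ and $S\to h/\kappa<1$. Thus (4.2) holds for small $\alpha$.

(iii) Take $b^2=h^3/\kappa$ and $\alpha=h(2-h)-h/\kappa$, which is positive for $h\le1/3$. Then $S=h(2-h)$ and $h\alpha/\kappa=h^2-h^3/\kappa^2$. Consequently

$$P=h^2+\frac{h^3b^2}{\kappa^2(1-b^2)}\in(h^2,1),$$

and $P+S-2\sqrt P=(1-\sqrt P)^2-(1-h)^2<0$. $\square$

Call the parameters *safe* for a class of functions $f$ if Algorithm 1 converges from every starting point, for every $f$ in the class and every $g$ such that a saddle point exists. Combining the three theorems gives the following.

**Corollary 4.1.** *Let $B$, $\lambda$ and $\gamma$ be as in Section 2, and let all functions $f$ below have $\frac1\beta$-Lipschitz gradient.*

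1. *The parameters are safe for convex quadratic $f$ if and only if $\|M\|\le1/5$. Such a $\lambda$ exists if and only if $BB^T$ has condition number at most $5/4$.*
2. *If $\|M\|\ne1/5$, then some $\gamma$ is safe for all convex $f$ if and only if $\|M\|<1/5$.*
3. *If $\lambda\rho_{\min}\le1/3$ and $\lambda\rho_{\max}\ge1/2$, the parameters are safe for $\mu$-strongly convex quadratic $f$ if and only if $\gamma\mu\ge1/2$.*
4. *If $B$ is not surjective and $0<h=\gamma\mu\le1/3$, the parameters are safe for $\mu$-strongly convex quadratic $f$ when $\lambda\rho_{\max}\le h^3/2$. They are not safe when $\lambda\rho_{\max}\ge h^3/(1-h)$.*

The spectral hypothesis in part 3 holds for the difference operators used in [18], with $\lambda=1/4$ in one dimension and $\lambda=1/8$ in two. The negative statements concern the class of all $g$. They do not assert divergence for a particular regularizer such as the $\ell_1$ norm.

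## 5 Conclusions

The unmodified iPDFP method keeps FISTA's rate beyond the two cases in which it coincides with FISTA. For quadratic data terms, the guarantee around the primal case extends exactly to $\|M\|=1/5$. Around the dual case, with $B$ and $\lambda$ unrestricted, it extends exactly to $\gamma\mu=1/2$. For smaller $\gamma\mu>0$ it can be recovered by taking $\lambda\|B\|^2$ of order $(\gamma\mu)^3$, and this order is necessary for non-surjective $B$.

Three points are not settled here: whether Theorem 3.1 holds for non-quadratic $f$ and all $\gamma\le\beta$, what the best constant in the cubic condition is, and what replaces Theorem 3.2 for non-quadratic $f$.

## Appendix

*Proof of Lemma 3.1.* All norms and products in this proof are those of $M$. Write $\delta_k=\Delta p_k$. Then

$$-2\theta_{k-1}\langle\delta_{k+1},\delta_{k-1}\rangle=\|\delta_{k+1}\|^2+\theta_{k-1}^2\|\delta_{k-1}\|^2-\|\delta_{k+1}+\theta_{k-1}\delta_{k-1}\|^2.$$

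Multiply by $T_k$ and sum, using $T_{k+1}\theta_k^2=(t_k-1)^2=T_k-(2t_k-1)$ for $k\ge1$. Of the subtracted squares keep only the one with $k=N+2$, which equals $(t_{N+1}-1)^2\|p_N\|^2$. The left side of the lemma is then at most

$$\sum_{k\ge1}\Big(T_k\|\delta_{k+1}+\delta_k\|^2-(2t_k-1)\|\delta_k\|^2\Big).$$

Since $t_k$ is increasing, $\sum(2t_k-1)\|\delta_k\|^2\ge\frac14\sum(2t_k-1)\|\delta_{k+1}+\delta_k\|^2$. Finally, $\delta_{k+1}+\delta_k=p_{k+1}-p_{k-1}$. $\square$

*Proof of Lemma 3.2.* For any sequence $(a_k)$ and any seminorm, put $\Sigma_n(a)=\frac14\sum_{k=3}^{n-1}W_k\|a_{k+1}-a_{k-1}\|^2$. We claim that

$$\Sigma_n(a)\le\sum_{k=1}^nT_k\|a_k\|^2,\qquad\Sigma_n(a)\le\sum_{k=1}^nT_k\|\Delta a_k\|^2,\tag{A.1}$$

$$\Sigma_n(a)\le\sum_{k=1}^n\big(T_{k-1}\|\Delta a_k\|^2+t_k\|a_k\|^2\big).\tag{A.2}$$

All three bounds start from $\|a\pm b\|^2\le2\|a\|^2+2\|b\|^2$. The first follows because, for $k\ge2$,

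$$W_{k-1}+W_{k+1}=2T_k-\tfrac12(2t_k-t_{k+1})-\tfrac12(t_{k-1}-1)\le2T_k.$$

The second follows from $W_{k-1}+W_k\le2T_k$. For (A.2), note that for $k\ge3$ we have $t_k-t_{k-1}+1\le t_2\le t_{k-1}$. Hence

$$2(W_{k-1}+W_k)=4T_{k-1}+t_k-t_{k-1}+1\le4T_{k-1}+t_{k-1}.$$

It remains to use $\sum_{k=3}^nt_{k-1}\|\Delta a_k\|^2\le4\sum_{k=1}^nt_k\|a_k\|^2$.

*Case (a).* By (2.6), (2.2) and (2.3),

$$-2\sum_{k=1}^nt_k\langle q_k,\hat x_k\rangle=\mathcal E_n-\|x_0\|_K^2+\sum_{k=1}^n\big(T_{k-1}\|\Delta x_k\|_H^2+t_k\|x_k\|_H^2+T_k\|Lx_k\|_K^2\big).$$

Diagonalizing $H$ and using convexity of the square gives $\|Ha+Kb\|^2\le\|a\|_H^2+\|b\|_K^2$. Apply (A.2) to $x$ in the seminorm of $H$, and the first bound of (A.1) to $Lx$ in the seminorm of $K$. This shows that the last sum is at least $\Sigma_n(q)\ge\Sigma_{n-1}(q)$.

*Case (b).* Let $G_k=\nabla f(z_k)$. For every $y$,

$$\langle G_{k-1},y\rangle=f(y)-D(y,z_{k-1})+D(0,z_{k-1}).$$

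Use this with $y=x_k$ and $y=x_{k-1}$, together with (2.1) and (2.2). We get

$$\begin{aligned}-2\sum_{k=1}^nt_k\langle q_k,\hat x_k\rangle={}&\mathcal E_n-\|x_0\|^2+\sum_{k=1}^nT_k\big(\|Lx_k\|^2-2D(x_k,z_{k-1})\big)\\&+2\sum_{k=1}^{n-1}T_kD(x_k,z_k).\end{aligned}$$

The term with $k=n$ is nonnegative because $\ell\le1$. For $k<n$ we use

$$D(x_k,z_k)-D(x_k,z_{k-1})=D(z_{k-1},z_k)-\langle\Delta G_k,Lx_k\rangle$$

and the standard inequality $2\ell D(z_{k-1},z_k)\ge\|\Delta G_k\|^2$. With $b_k=Lx_k-\Delta G_k$, the two sums on the right therefore total at least

$$\sum_{k=1}^{n-1}T_k\Big(\|b_k\|^2+\frac{1-\ell}\ell\|\Delta G_k\|^2\Big)\ge\Sigma_{n-1}(b)+\frac{1-\ell}{\ell}\Sigma_{n-1}(G),$$

by (A.1). Since $-q_k=b_k+G_k$, Young's inequality bounds the last expression below by $(1-\ell)\Sigma_{n-1}(q)$. $\square$

*Proof of Lemma 3.3.* By (2.1), $a_k=T_k^{-1}\sum_{i=1}^kt_i\hat a_i$ is a weighted average of the $\hat a_i$, so it is bounded. For a cluster point $a'$, the bounded sequence $\langle\hat a_k,a'\rangle$ has increments at least $-\varepsilon_k$, so it converges. Its averages $\langle a_k,a'\rangle$ converge as well. If $a',a''$ are two cluster points, it follows that $a'-a''$ is orthogonal to both. Hence $a'=a''$. $\square$

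*Proof of Lemma 3.4.* We start with a remark on quadratic forms. Let $V_k$ be $t_k$ or $T_k$. Say that

$$Q(a)=\sum_k\sum_{i=0}^Ic_{i,k}a_ka_{k+i}$$

has *weight* $V$ and *symbol* $\psi(\phi)=\sum_ic_i\cos i\phi$ if $c_{i,k}=V_k(c_i+O(1/k))$. If $\psi>0$ everywhere, then for exponentially decaying sequences

$$Q(a)\ge c\sum_kV_ka_k^2-C,\tag{A.3}$$

where $c>0$ and $C$ depends on $a$ only through a fixed number of initial entries. To see this, put $\tilde a_k=\sqrt{V_k}\,a_k$ for $k\ge k_0$ and $\tilde a_k=0$ otherwise. The part of $Q$ with $k\ge k_0$ equals $\sum_{k,i}c_i\tilde a_k\tilde a_{k+i}+O(1/k_0)\sum_k\tilde a_k^2$. Parseval's identity then gives (A.3) for large $k_0$.

Below, $\doteq$ means equality up to terms involving only a fixed number of initial entries. We write $\delta_k=\Delta x_k$, $\kappa=1-h$ and $\eta=2-2\cos\phi\in[0,4]$. It suffices to treat large $N$. Since $J_N$ does not involve $x_k$ for $k>N$, we may redefine those entries.

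*Case (a).* The sum $J_N$ is affine in $h$, so it is enough to consider $h=1$ and $h=\frac12$. For $h=1$ the claim follows by summing (2.3).

For $h=\frac12$, set $x_k=0$ for $k>N$ and extend the sum to all $k\ge3$. By (2.3) and summation by parts,

$$4J_N\doteq\sum_k\Big(T_{k-2}(\delta_k+\delta_{k-1})^2+(t_k+t_{k-1})x_k^2-2T_k(\delta_{k+2}+\delta_{k+1})(\delta_k-\theta_{k-1}\delta_{k-1})\Big).$$

Let $U_k=T_{k+1}\theta_k=t_{k+1}(t_k-1)=T_k-\frac12t_k+O(1)$. Collecting terms gives $4J_N\doteq\sum_kU_k(\delta_{k+3}+\delta_k)^2+Q$, where

$$Q=\sum_k\Big((T_{k-1}+T_{k-2}-U_k-U_{k-3})\delta_k^2-2t_k\delta_{k+1}\delta_k-2(T_k-U_k)\delta_{k+2}\delta_k+(t_k+t_{k-1})x_k^2\Big).$$

Up to $O(1)$, the four coefficients are $t_k$, $-2t_k$, $-t_k$ and $2t_k$. As a form in $x$, $Q$ thus has weight $t_k$ and symbol

$$\eta(1-2\cos\phi-\cos2\phi)+2\ge2-\eta(2-\eta)\ge1.$$

So $Q\ge-C$ by (A.3). Among the squares, the one with $k=N+1$ equals $U_{N+1}x_N^2$. This proves the claim.

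*Case (b).* For $k>N$, define $x_k$ by $x_k+\sigma Lr_k=0$. This is possible because the coefficient of $x_k$ is $1+\sigma$. The coefficients of this recurrence converge. The nonzero characteristic roots $Z$ of its limit satisfy

$$\sigma\kappa X^2+\sigma hX+1=0,\qquad X=(1-1/Z)^2.$$

Since $\sigma h^2\ge1/h\ge4\kappa$, every solution $X$ is real and negative. Thus $|1/Z|^2=1+|X|>1$, and $x_k$ decays exponentially.

We may now extend $J_N$ to all $k\ge3$. By (2.2), (2.3) and summation by parts,

$$2J_N\doteq h\sum_kt_kx_k^2+\sum_k\Big(hT_{k-1}\delta_k^2-2\kappa T_k\delta_{k+1}Lx_k+\sigma T_k(Lr_k)^2\Big).$$

Both $Lx_k$ and $Lr_k$ are linear combinations of $\delta_{k-3},\dots,\delta_k$, with coefficients within $O(1/k)$ of their limits. Hence the second sum is a form in $\delta$ with weight $T_k$ and symbol

$$\begin{aligned}\psi&=h-2\kappa(\cos\phi-\cos2\phi)+\sigma\eta\,\big|h+\kappa(1-e^{i\phi})^2\big|^2\\&=h-\kappa\eta(3-\eta)+\sigma\eta\big(h^3+\kappa(\eta-h)^2\big).\end{aligned}$$

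Using $\sigma h^3\ge2-h$, we find

$$\psi\ge h-\eta+2h\eta+\sigma\kappa\eta(\eta-h)^2.$$

This is positive if $h\ge\frac12$ or $\eta\le h$. Otherwise $\sigma\kappa\ge1/(2h^3)$, and the arithmetic–geometric mean inequality shows that the last two terms total at least $2\eta(\eta-h)/h>\eta-h$. So $\psi>0$ in all cases, and (A.3) gives $2J_N\ge c\sum_kT_k\delta_k^2-C$.

Finally, $x_N=-\sigma Lr_{N+1}-\delta_{N+1}$ is a combination of $\delta_{N-2},\dots,\delta_{N+1}$ with bounded coefficients. Hence $T_Nx_N^2$ is at most a constant multiple of $\sum_kT_k\delta_k^2$. $\square$

*Proof of Lemma 4.1.* Choose $\chi$ with $\chi^2=1/(1+\nu)$ and $\operatorname{Im}\chi>0$. The ratios $\varrho_k=a_k/(\chi a_{k-1})$ satisfy

$$\varrho_1=\chi,\qquad\varrho_{k+1}=(1+\theta_k)\chi-\theta_k/\varrho_k.$$

By induction, they are well defined and $\operatorname{Im}\varrho_k\ge\operatorname{Im}\chi$.

The limiting recurrence has the characteristic roots $Z=\chi\varrho$, where $\varrho+1/\varrho=2\chi$. The two solutions $\varrho$ have product $1$ and satisfy $(1-|\varrho|^{-2})\operatorname{Im}\varrho>0$. So their moduli differ, and the one in the upper half-plane is the larger.

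We use Poincaré's theorem [9, Chapter 8]. It states that if the coefficients of a linear recurrence converge and the limiting characteristic roots have distinct moduli, then the consecutive ratios of any solution that is not eventually zero tend to one of these roots. Since $\operatorname{Im}\varrho_k\ge\operatorname{Im}\chi$, the ratio $a_k/a_{k-1}$ tends to the root of larger modulus.

The roots satisfy $(1-1/Z)^2=-\nu$. For the larger one,

$$|1/Z|^2=1+|\nu|-2\big|\operatorname{Re}\sqrt{-\nu}\big|=1+|\nu|-\sqrt{2|\nu|-2\operatorname{Re}\nu}<1$$

by the hypothesis on $\nu$. $\square$
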